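# Functional optimal transport with a vanishing penalty: benign, tempered and catastrophic overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional optimal transport learns a Hilbert–Schmidt operator that carries one sample of curves close to a second, unpaired sample. In infinite dimensions every matching of the samples is typically realized exactly by some operator, so the fit is controlled only by a norm penalty. We ask what is learned when this penalty vanishes. For a Gaussian source with eigenvalues $k^{-c\log k}$ and a target $N(0,\Sigma)$ of rank $d$, the exact transport of least norm asymptotically pushes the source forward to $N(0,\Sigma/(1-\alpha))$, where $\alpha-1-\log\alpha=1/(cd)$. Polynomially decaying eigenvalues give consistency for every centered Gaussian target. Exponentially decaying eigenvalues give divergence for every nonzero target. We extend the formula to general penalty schedules. We also show that a degrees-of-freedom condition, sufficient for consistency for all sources of bounded kurtosis, is necessary for smooth Gaussian sources. The main tool is an equipartition lemma for the minimizer of a randomly rotated quadratic form over an arbitrary finite set.

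**Keywords:** Optimal transport, Functional data analysis, Hilbert–Schmidt operator, Interpolation, Unlinked regression

## 1 Introduction

Many data sets consist of curves, and it is often useful to transform the curves from one domain so that they resemble those from another. Zhu, Guha, Do, Xu, Nguyen and Zhao (2021) introduced functional optimal transport (FOT) for this purpose. Given empirical measures $\hat\mu_n,\hat\nu_n$ on two Hilbert spaces, FOT minimizes
$$\hat J_n(T)=W_2^2(T_\#\hat\mu_n,\hat\nu_n)+\eta\|T\|_{HS}^2. \tag{1}$$
Their analysis keeps $\eta>0$ fixed. A fixed penalty shrinks the operator, so reproducing the target distribution requires $\eta\to0$.

This limit has a feature peculiar to function spaces. Sampled curves are usually linearly independent, so each of the $n!$ matchings between two samples of size $n$ is realized exactly by a linear operator. As $\eta\downarrow0$, FOT returns the exact transport of least norm. *Does this operator transport the population as well as the sample? More generally, how small can the penalty be?*

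The answer depends on the eigenvalues $\lambda_k$ of the source. For a Gaussian source and the least-norm transport, it is as follows.

| Source eigenvalues | Target | Pushforward of the source |
|---|---|---|
| $\lambda_k\asymp k^{-b}$, $b>1$ | $N(0,\Sigma)$ of any rank | converges to the target |
| $\lambda_k=k^{-c\log k}$ | $N(0,\Sigma)$ of rank $d<\infty$ | converges to $N(0,\Sigma/(1-\alpha))$ |
| $\lambda_k=e^{-k^b}$, $b>0$ | any $\nu\ne\delta_0$ | diverges in $W_2$ |

In the terminology of Mallinar et al. (2022), the three rows are benign, tempered and catastrophic overfitting. For a finite-rank Gaussian target the model is exactly specified, and there is no observation noise. The error arises because the two samples are drawn independently.

The technical difficulty is that the selected matching solves a quadratic assignment problem and depends on the entire source sample. Random matrix formulas for ridge regression therefore do not apply. A union bound does not help either, since the relevant deviations have probability $e^{-O(n)}$ and there are $n!$ matchings. We use integration by parts on the orthogonal group instead.

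Our contributions are the following.

- We find the limiting pushforward for general penalty schedules (Theorem 1), and prove divergence for all nonzero targets when the source is very smooth (Theorem 2). To our knowledge these are the first results on FOT with a vanishing penalty.
- We prove consistency for non-Gaussian sources and arbitrary targets when the degrees of freedom are $o(n)$. For rough Gaussian sources and Gaussian targets, no condition on the rate is needed (Theorem 3).
- We prove an equipartition lemma whose bound does not depend on the number of competing configurations (Lemma 4).

The results concern global minimizers, equal sample sizes and untruncated operators. The cases left open are listed in Section 6.2.

### 1.1 Organization

Section 2 rewrites FOT as a minimization over permutations and collects standard facts. Section 3 states the theorems, and Section 4 states the lemmas behind them. Section 5 contains all proofs. Section 6 discusses related work and open questions.

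## 2 Preliminaries

### 2.1 Functional optimal transport

Let $H_1,H_2$ be real separable Hilbert spaces. For operators, $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_1$ denote the Hilbert–Schmidt, operator and trace norms. We assume throughout:

**(A.1)** The measures $\mu$ on $H_1$ and $\nu$ on $H_2$ have finite second moments. We observe two independent i.i.d. samples, $f_{1,1},\dots,f_{1,n}\sim\mu$ and $f_{2,1},\dots,f_{2,n}\sim\nu$.

Write $\Sigma_\mu,\Sigma_\nu$ for the uncentered second-moment operators and $\hat\Sigma_\mu,\hat\Sigma_\nu$ for their empirical versions. Almost surely, the empirical measures converge in $W_2$ and the empirical operators converge in trace norm.

For $\eta>0$, let $\hat T_n$ be any measurable choice of minimizer of (1). For $\eta=0$, let it be an operator of least norm subject to $T_\#\hat\mu_n=\hat\nu_n$.

Define $X:H_1\to\mathbb R^n$ by $Xu=n^{-1/2}(\langle f_{1,i},u\rangle)_{i\le n}$, and define $Y:H_2\to\mathbb R^n$ in the same way. Let $Y_\pi$ be $Y$ with its rows permuted by $\pi$. Let $G=XX^*$ have eigenvalues $g_1\ge\dots\ge g_n$.

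By Birkhoff's theorem, $W_2^2(T_\#\hat\mu_n,\hat\nu_n)=\min_\pi\|XT^*-Y_\pi\|^2$. For fixed $\pi$, problem (1) is a ridge regression with value $\eta\mathcal E(\pi)$, where $\mathcal E(\pi)=\|(G+\eta)^{-1/2}Y_\pi\|^2$. Hence
$$\hat T_n^*=X^*(G+\eta)^{-1}Y_{\hat\pi},\qquad \hat\pi\in\arg\min_\pi\mathcal E(\pi). \tag{2}$$
When $G$ is invertible, (2) also holds for $\eta=0$.

Put $\mathcal E_n=\mathcal E(\hat\pi)$. Then
$$\|\hat T_n\|^2\le\mathcal E_n,\qquad \|X\hat T_n^*-Y_{\hat\pi}\|^2\le\eta\,\mathcal E_n. \tag{3}$$
Since $\|(G+\eta)^{-1/2}X\|_{op}\le1$, every $T$ and $\pi$ satisfy
$$\mathcal E_n\le2\|T\|^2+\frac{2\|XT^*-Y_\pi\|^2}{g_n+\eta}. \tag{4}$$

We study the pushforward $(\hat T_n)_\#\mu$ because the operator itself is not identifiable. If $\mu$ is symmetric and $\nu=(T_0)_\#\mu\ne\delta_0$, the population objective satisfies $J(T)=J(-T)$, and $J(\varepsilon T_0)<J(0)$ for small $\varepsilon>0$. The strict convexity and uniqueness stated in Lemma 2(ii) and Theorem 2 of Zhu et al. (2021) therefore fail in this case, and we do not use them.

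### 2.2 Standard facts

**(F1)** With probability at least $1-2e^{-x^2/2}$, the $n\wedge k$ singular values of an $n\times k$ standard Gaussian matrix lie in $[\,|\sqrt n-\sqrt k|-x,\ \sqrt n+\sqrt k+x\,]$ (Davidson and Szarek, 2001).

**(F2)** If $Z$ is $n\times q$ with independent $N(0,1/n)$ entries and $q/n\to t\in(0,\infty)\setminus\{1\}$, then $n^{-1}\operatorname{tr}(ZZ^\top)^+\to(t\wedge1)/|1-t|$ in probability. Here $^+$ denotes the pseudoinverse. This follows from the Marchenko–Pastur law and (F1).

**(F3)** Any $m\le n-d-1$ rows of a uniformly distributed $n\times d$ matrix with orthonormal columns have a joint density bounded by $(n/2\pi)^{md/2}$. This follows from the explicit density in Eaton (1989, Chapter 7).

**(F4)** For a Gaussian measure $\nu$ on $\mathbb R^d$, there is $\gamma>0$ with $\mathbb EW_2^2(\hat\nu_n,\nu)=O(n^{-\gamma})$ (Fournier and Guillin, 2015).

**(F5)** $W_2^2(N(0,S),N(0,S'))\le\|S^{1/2}-S'^{1/2}\|^2\le\|S-S'\|_1$. The second step is the Powers–Størmer inequality.

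## 3 Vanishing penalties: limits and consistency

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma_\mu$. A subscript $tn$ always means $\lceil tn\rceil$. The degrees of freedom are
$$\operatorname{df}(\eta)=\sum_k\frac{\lambda_k}{\lambda_k+\eta},\qquad\operatorname{df}(0)=\infty .$$
We use the following assumptions.

**(A.2)** The source $\mu$ is a centered Gaussian measure with infinitely many nonzero eigenvalues.

**(A.3)** There is $c\in[0,\infty]$ such that, for all $0<t<u$,
$$\frac{\log(\lambda_{tn}/\lambda_{un})}{\log n}\longrightarrow2c\log\frac ut .$$

**(A.4)** The penalties satisfy $0\le\eta_n\to0$ and $1\wedge(\operatorname{df}(\eta_n)/n)\to s\in[0,1]$.

The eigenvalues $k^{-c\log k}$ satisfy (A.3) with exponent $c$. Polynomial decay has $c=0$, and exponential or stretched exponential decay has $c=\infty$. The least-norm transport has $s=1$.

The function $\psi(t)=t-1-\log t$ decreases from $\psi(0)=\infty$ to $\psi(1)=0$. For a target of rank $d$, define $\alpha\in[0,s]$ by
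$$\psi(\alpha)=\psi(s)+\frac1{cd}. \tag{5}$$
Thus $\alpha=0$ if $c=0$ or $s=0$, and $\alpha=s$ if $c=\infty$. The value $\alpha=1$ occurs for $c=\infty$ and $s=1$.

**Theorem 1.** *Assume (A.2)–(A.4). Let $\nu=N(0,\Sigma_\nu)$ have rank $d\ge1$, where $d=\infty$ is allowed if $c=\infty$. If $\alpha<1$, then*
$$W_2\Big((\hat T_n)_\#\mu,\ N\Big(0,\frac{\Sigma_\nu}{1-\alpha}\Big)\Big)\xrightarrow{P}0 .$$
*In particular, $W_2((\hat T_n)_\#\mu,\nu)\xrightarrow{P}\big((1-\alpha)^{-1/2}-1\big)\sqrt{\operatorname{tr}\Sigma_\nu}$.*

The inflation factor is the same in every direction, and depends on the target only through its rank. For the least-norm transport it is about $1.19$, $2.61$ and $7.4$ when $cd=1$, $10$ and $100$.

At the endpoint $\alpha=1$, the target need not be Gaussian.

**Theorem 2.** *Assume (A.2)–(A.4) with $c=\infty$ and $s=1$. For every target $\nu\ne\delta_0$, we have $W_2((\hat T_n)_\#\mu,\nu)\xrightarrow{P}\infty$.*

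The next theorem gives two sufficient conditions for consistency. Neither uses (A.3).

**Theorem 3.** *Let $0\le\eta_n\to0$.*

*(i) Suppose that for some $\kappa<\infty$ and all $u\in H_1$, $\int\langle f,u\rangle^4d\mu\le\kappa\big(\int\langle f,u\rangle^2d\mu\big)^2$. If $\operatorname{df}(\eta_n)=o(n)$, then for every target $\nu$,*
$$W_2((\hat T_n)_\#\mu,\nu)\xrightarrow{P}\inf_{\|T\|<\infty}W_2(T_\#\mu,\nu).$$

*(ii) Assume (A.2) and $\sup_k\lambda_k/\lambda_{2k}<\infty$. For every centered Gaussian target, $W_2((\hat T_n)_\#\mu,\nu)\xrightarrow{P}0$.*

We make three remarks.

- The proofs apply along subsequences. So for the sources and targets of Theorem 1 with $c>0$, a schedule $\eta_n\to0$ is consistent **if and only if** $\operatorname{df}(\eta_n)=o(n)$.
- A Brownian source needs no penalty when the target is a centered Gaussian. For $\lambda_k=e^{-bk}$, the consistent schedules $\eta_n\to0$ are exactly those with $\log(1/\eta_n)=o(n)$. The choice $\eta_n=e^{-bsn}$, $0<s<1$, inflates the covariance by $1/(1-s)$.
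- The failure cannot be detected from the training loss. In Theorems 1 and 2, that loss tends to zero by (3) and Lemma 3 below.

## 4 Localization and equipartition

The proof of Theorem 1 has two parts. First, the fitted operator effectively uses only the first $\alpha n$ principal components of the source. Second, the permuted target sample has a typical orientation within their span. The factor $1/(1-\alpha)$ is then the mean eigenvalue of an inverse Wishart matrix.

### 4.1 The number of components in use

Under (A.2), we may replace $H_1$ by the support of $\mu$. In the eigenbasis, $X=Z\Lambda^{1/2}$, where $\Lambda=\operatorname{diag}(\lambda_k)$ and $Z$ has independent $N(0,1/n)$ entries. Let $z_1,z_2,\dots$ be the columns of $Z$, let $Z_k=(z_1,\dots,z_k)$, and put
$$G_{>k}=\sum_{l>k}\lambda_lz_lz_l^\top,\qquad \ell_n=\sum_{j\ge1}\lambda_{2jn}.$$
Note that $\lambda_{2n}\le\ell_n\to0$.

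**Lemma 1.** *Assume (A.2) and fix $t\in(0,2)$.*

*(i) $\|G_{>tn}\|_{op}=O_P(\lambda_{tn}+\ell_n)$ and $1/g_n=O_P(1/\ell_n)$.*

*(ii) Assume also (A.3) with $c>0$. Then $\ell_n=O(\lambda_{2n})$. If $t<1$, both $g_{tn}/\lambda_{tn}$ and its reciprocal are $O_P(1)$. If $t>1$, then $\lambda_{tn}/g_n=O_P(1)$.*

*(iii) Assume also (A.4). For large $n$, $\eta_n\le\lambda_{tn}$ if $t<s$, and $\eta_n\ge\lambda_{tn}$ if $s<t<1$.*

*(iv) Assume also $c<\infty$. For $0<a\le s$ and $t\le1$,*
$$\frac{\lambda_{an}}{\lambda_{tn}+\eta_n}=n^{2c\log((t\wedge s)/a)+o(1)},\qquad \prod_{an<k\le n}\frac{\lambda_{an}}{\lambda_k+\eta_n}=n^{(2c(\psi(a)-\psi(s))+o(1))n}. \tag{6}$$

Part (iv) suggests where (5) comes from. A fixed matching can be fitted at cost $1/\lambda_{an}$ with probability roughly $n^{-cd(\psi(a)-\psi(s))n}$. This balances the $n!$ available matchings when $a=\alpha$. The next lemma shows that such matchings exist for every $a>\alpha$.

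**Lemma 2.** *In the setting of Theorem 1, let $0<c<\infty$ and $s>0$. For every $u\in(\alpha,s)$, we have $\mathcal E_n=O_P(1/\lambda_{un})$.*

**Lemma 3.** *Consider the setting of Theorem 1, of Theorem 2 (with $\alpha=1$), or of Theorem 3(ii) (with $\alpha=0$). For every $t>\alpha$,*
$$(\lambda_{tn}+\ell_n+\eta_n)\,\mathcal E_n\xrightarrow{P}0 .$$

### 4.2 The orientation of the optimal matching

The next lemma does not involve permutations. Let $W=\operatorname{diag}(w_k)$, where $0<w_1\le\dots\le w_n$ and $w_1<w_n$. Let $(\Gamma_i)_{i\in I}$ be a finite family of positive semidefinite $n\times n$ matrices of trace one. For $Q$ Haar distributed on $O(n)$, put
$$A_i=Q^\top\Gamma_iQ,\qquad e_i=\operatorname{tr}(WA_i).$$
Let $\hat A$ be the matrix $A_i$ at a minimizer of $e_i$. The subgroup $O(p)$ acts on the first $p$ coordinates. We call a symmetric matrix $M$ *$p$-admissible* if it is supported on the upper-left $p\times p$ block, $\operatorname{tr}M=0$ and $\|M\|_{op}\le1$.

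**Lemma 4 (Equipartition).**

*(i) $\mathbb E\hat A_{kk}\le1/k$ for every $k$.*

*(ii) Let $\Pi$ be a measurable map into the positive semidefinite matrices of trace at most one, commuting with conjugation by $O(p)$. Let an event $\Omega$ and a set $I_0\subset I$ be functions of $Q$ that are invariant under $Q\mapsto QO$ for $O\in O(p)$. Suppose there are constants $\delta_0,w_*>0$ such that, on $\Omega$, we have $e_i\ge\min_je_j+\delta_0$ for all $i\notin I_0$, and*
$$\sum_{k<l}(w_l-w_k)(A_i-A_j)_{kl}^2\ge w_*\|\Pi(A_i)-\Pi(A_j)\|^2\qquad(i,j\in I_0). \tag{7}$$
*Then, for every fixed $p$-admissible $M$,*
$$\mathbb E\Big[1_\Omega\operatorname{tr}\big(\Pi(\hat A)M\,\Pi(\hat A)M\big)\Big]\le\frac2p+\sqrt{\frac{8n\,w_p}{p\,w_*}} .$$

To apply the lemma, we use the rotation invariance of $Z$. We may write $Z=QZ^\circ$, where $Z^\circ\Lambda Z^{\circ\top}=\operatorname{diag}(g_k)$ and $Q$ is Haar and independent of $(Z^\circ,Y)$. Put
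$$w_k=\frac1{g_k+\eta_n},\qquad x_\pi=\frac{Q^\top Y_\pi}{\|Y\|},\qquad A_\pi=x_\pi x_\pi^*,\qquad\hat x=x_{\hat\pi}.$$
Then $e_\pi=\mathcal E(\pi)/\|Y\|^2$, and $\|Y\|^2\to\operatorname{tr}\Sigma_\nu>0$ almost surely.

**Lemma 5.** *In the setting of Theorem 1 or 2, let $0<a<\alpha$ and $p=\lceil an\rceil$. If $M$ is $p$-admissible and depends only on $Z^\circ$, then $\|\hat x^*M\hat x\|_1\xrightarrow{P}0$.*

## 5 Proofs

**Notations.** We write $\eta=\eta_n$. The constants $C,c_0>0$ do not depend on $n$ and may change between lines. "With high probability" means with probability tending to one. The smallest singular value is $\sigma_{\min}$, and $|\cdot|$ is the Euclidean norm.

### Spectral estimates

**Proof of Lemma 1.** (i) Group the columns with index $l\ge k$ into blocks of $2n$. By (F1),
$$\mathbb E\Big\|\sum_{l\ge k}\lambda_lz_lz_l^\top\Big\|_{op}\le C(\lambda_k+\ell_n).$$
The norm on the left dominates $\|G_{>k}\|_{op}$, and also $g_k$ when $k\le n$.

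Now group all columns into consecutive blocks $Z^{(j)}$ of $2n$. Then $g_n\ge\sum_j\lambda_{2jn}\sigma_{\min}(Z^{(j)})^2$. Each block has $\sigma_{\min}^2\ge1/10$ with the same probability $1-o(1)$. By Markov's inequality, the remaining blocks carry at most half of the weight $\ell_n$ with high probability. On that event, $g_n\ge\ell_n/20$.

(ii) Since $\lambda_{2k}/\lambda_k\to0$, a dyadic sum gives $\sum_{l\ge k}\lambda_l=O(k\lambda_k)$. Hence $\ell_n=O(\lambda_{2n})$, and the upper bound on $g_{tn}$ follows from the proof of (i). The lower bounds follow from $G\succeq\lambda_kZ_kZ_k^\top$ and (F1).

(iii) Fix a small $\delta>0$. In $\operatorname{df}(\lambda_{tn})$, the terms with $k\le(t-\delta)n$ tend uniformly to one. The terms with $k\ge(t+\delta)n$ sum to $O(n\lambda_{(t+\delta)n}/\lambda_{tn})=o(n)$. Thus $\operatorname{df}(\lambda_{tn})/n\to t$. The claim follows because $\operatorname{df}$ is decreasing.

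(iv) The first formula follows from (iii) and (A.3), by sandwiching when $t\ge s$. The factors in the product are monotone in $k$. The second formula therefore follows from Riemann sums and the identity
$$\int_a^1\log\frac{t\wedge s}{a}\,dt=\psi(a)-\psi(s).\qquad\blacksquare$$

### Existence of a good matching

**Proof of Lemma 2.** We show that the data cannot be distinguished from data containing a planted good matching.

*Step 1: the planted model.* Replacing $\eta$ by $\eta\vee\lambda_{2n}$ does not change $s$, because $\operatorname{df}(\lambda_{2n})\ge n$. It changes $\mathcal E_n$ by a factor of at most $1+\lambda_{2n}/g_n=O_P(1)$. So we assume $\eta\ge\lambda_{2n}$. Put
$$\varepsilon^2=\eta/\lambda_{un},\qquad\rho^2=1-\varepsilon^2,\qquad D=\operatorname{diag}(\delta_k)_{k\le n},\quad\delta_k=1\wedge(\lambda_k/\lambda_{un}).$$
Then $\varepsilon\to0$ and $\varepsilon\ge n^{-C}$.

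Identify the support of $\nu$ with $\mathbb R^d$. Write $Y=n^{-1/2}\Xi\,\Sigma_\nu^{1/2}$, where $\Xi$ is an $n\times d$ standard Gaussian matrix with rows $\xi_i$. Let $\mathbb P_0$ be the true law of $(Z,\Xi)$.

Define $\mathbb P_1$ as follows. Draw $Z$, a uniform permutation $\pi$, and two $n\times d$ standard Gaussian matrices $\Phi,N$, all independently. Set
$$b=D^{1/2}\Phi,\qquad V=b(b^\top b)^{-1/2},\qquad\Xi_\pi=\rho\sqrt n\,Z_nV+\varepsilon N .$$
The first $\lceil un\rceil$ rows of $b$ are standard Gaussian, so $\sigma_{\min}(b)^2\ge un/4$ except with probability $e^{-c_0n}$. Also $\delta_k/\lambda_k\le1/\lambda_{un}$.

Take $T^*=\rho\Lambda^{-1/2}V\Sigma_\nu^{1/2}$, with $V$ padded by zero rows. With high $\mathbb P_1$-probability, $\|T\|^2\le C/\lambda_{un}$ and $\|XT^*-Y_\pi\|^2\le C\varepsilon^2$. Then (4) gives $\mathcal E_n\le C/\lambda_{un}$. It remains to show that the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ tends to zero.

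*Step 2: a truncated second moment.* For a $d\times d$ matrix $S$ with $\|S\|_{op}<1$, let $K_S(x,\cdot)$ be the density of $N(S^\top x,I-S^\top S)$ relative to the standard Gaussian measure $\gamma_d$. These kernels satisfy
$$\int K_S(x,y)K_{S'}(y,z)\,d\gamma_d(y)=K_{SS'}(x,z).$$
Let $L=d\mathbb P_1/d\mathbb P_0$ and $F=\{\|\Xi\|^2\le2nd\}$. Integrating out the rows of $Z_n$ gives
$$\mathbb E_0[L^21_F]=\mathbb E_S\,\mathbb E_{\tau,\Xi}\Big[1_F\prod_iK_S(\xi_i,\xi_{\tau(i)})\Big],\qquad S=\rho^2V^\top V'.$$
Here $\tau$ is a uniform permutation and $(\Phi',b',V')$ is an independent copy of $(\Phi,b,V)$.

Put $r=\|S\|_{op}$ and $\zeta=\det(I-S^\top S)^{-1/2}$. We bound the inner expectation in two ways. If we drop $1_F$, a cycle of $\tau$ of length $j$ contributes
$$\int K_{S^j}(x,x)\,d\gamma_d=|\det(I-S^j)|^{-1}\le(1-r)^{-d}.$$
Alternatively, use $1_F\le e^{nd}\prod_ie^{-|\xi_i|^2/2}$ and keep one factor of this product in each cycle. Bounding the Gaussian transition density by its maximum, the cycle contributes at most
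$$\int K_{S^j}(x,x)e^{-|x|^2/2}\,d\gamma_d\le\det\big(I-(S^j)^\top S^j\big)^{-1/2}\le\zeta .$$
For $z\ge1$, the number of cycles satisfies
$$\mathbb Ez^{\operatorname{cyc}(\tau)}=\prod_{i=1}^n\Big(1+\frac{z-1}i\Big)\le\min\{(en)^{z-1},\ e^n(1+z/n)^n\}.$$
Consequently,
$$\mathbb E_0[L^21_F]\le\mathbb E\min\Big\{(en)^{(1-r)^{-d}-1},\ C^n\big(1+(\zeta/n)^n\big)\Big\}. \tag{8}$$

*Step 3: the overlap.* Given $V$, the entries of $V^\top b'$ are centered Gaussians with variance at most one. Since $r\le\|V^\top b'\|/\sigma_{\min}(b')$,
$$\mathbb P(r>n^{-1/4})\le Ce^{-c_0\sqrt n}. \tag{9}$$

For large $n$, we have $I-S^\top S\succeq\frac12V'^\top(\varepsilon^2I+I-VV^\top)V'$. Let $h_j\le|\Phi_j'|$ be the distance from the column $b_j'$ to the span of the preceding columns. Let $P_j$ project orthogonally to those columns and to the range of $V$. Gram–Schmidt gives
$$\det(b'^\top b')=\prod_jh_j^2,\qquad\det\big(b'^\top(\varepsilon^2I+I-VV^\top)b'\big)\ge\prod_j\big(\varepsilon^2h_j^2+|P_jb_j'|^2\big).$$
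With $\theta_j=\Phi_j'/|\Phi_j'|$, it follows that
$$\zeta\le2^{d/2}\prod_{j=1}^d\langle\theta_j,D_j\theta_j\rangle^{-1/2},\qquad D_j=\varepsilon^2I+D^{1/2}P_jD^{1/2}.$$
Given $V$ and the preceding columns, $\theta_j$ is uniform on the unit sphere of $\mathbb R^n$. By interlacing, the $k$th largest eigenvalue of $D_j$ is at least $\varepsilon^2+\delta_{k+2d}$, where $\delta_k=0$ for $k>n$.

We draw two conclusions by successive conditioning. First, $D_j$ has at least $k_0=\lceil un\rceil-2d$ eigenvalues that are at least one. So $\langle\theta_j,D_j\theta_j\rangle$ dominates a $\operatorname{Beta}(k_0/2,(n-k_0)/2)$ variable, and the formula for beta moments gives
$$\mathbb E\zeta^{un/2}\le C^n. \tag{10}$$
Second, polar coordinates give $\mathbb E_{\theta_j}\langle\theta_j,D_j\theta_j\rangle^{-n/2}=(\det D_j)^{-1/2}$. Moreover,
$$\det D_j\ge\varepsilon^{4d}\prod_{un<k\le n}\frac{\lambda_k+\eta}{\lambda_{un}} .$$
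By (6),
$$\mathbb E\zeta^n\le n^{(cd(\psi(u)-\psi(s))+o(1))n}, \tag{11}$$
and $cd(\psi(u)-\psi(s))<1$ because $u>\alpha$.

*Step 4: conclusion.* Split (8) into three regions, for a constant $r_0<1$. The region $r\le n^{-1/4}$ contributes at most $1+o(1)$. The region $n^{-1/4}<r\le r_0$ contributes $o(1)$ by (9). On the region $r>r_0$ we have $\zeta\ge(1-r_0^2)^{-1/2}$, so by (10) it contributes at most
$$C^n(1-r_0^2)^{un/4}+C^nn^{-n}\,\mathbb E\zeta^n .$$
Here $C$ does not depend on $r_0$. By (11), the bound tends to zero if $r_0$ is close enough to one.

Thus $\mathbb E_0[L^21_F]\le1+o(1)$. Since $\Xi$ is standard Gaussian under both laws, $\mathbb E_0[L1_F]=\mathbb P_1(F)\to1$. Hence $L1_F\to1$ in $L^2(\mathbb P_0)$, and the total variation distance tends to zero. $\blacksquare$

### Localization

**Proof of Lemma 3.** By monotonicity, it suffices to treat $t$ close to $\alpha$.

*Case 1: Theorem 1 with $0<c<\infty$ and $s>0$.* Choose $\alpha<u<t<s$. By Lemma 1, $\lambda_{tn}+\ell_n+\eta=O(\lambda_{tn})=o(\lambda_{un})$. Lemma 2 gives the claim.

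*Case 2: Theorem 2.* We have $\mathcal E_n\le\mathcal E(\mathrm{id})$, and
$$\mathbb E[\mathcal E(\mathrm{id})\mid Z^\circ,Y]=\frac{\|Y\|^2}n\sum_k\frac1{g_k+\eta}.$$
For $1<t<2$, Lemma 1 shows that the ratios $(\lambda_{tn}+\ell_n+\eta)/(g_k+\eta)$ are $O_P(1)$ uniformly in $k$. For each $\delta>0$, they are $o_P(1)$ uniformly in $k\le(1-\delta)n$. Their average is therefore $o_P(1)$.

*Case 3: all remaining cases.* The target is a centered Gaussian. For each $\delta>0$ there is a finite-rank $T_0$ with $W_2((T_0)_\#\mu,\nu)\le\delta$. Then $\omega_n=W_2((T_0)_\#\hat\mu_n,\hat\nu_n)$ is at most $\delta+o_P(1)$. By (4) and Lemma 1(i),
$$(\lambda_{tn}+\ell_n+\eta)\,\mathcal E_n\le o(1)+O_P(1)\,\omega_n^2\Big(1+\frac{\lambda_{tn}}{\lambda_{2n}+\eta}\Big),$$
where the $O_P(1)$ factor does not depend on $T_0$.

The bracket is bounded in the setting of Theorem 3(ii). It is also bounded when $c>0$ and $s<t<1$, by Lemma 1(iii), and this covers the cases with $c>0$ and $\alpha=s<1$. In these cases we let $\delta\downarrow0$.

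Finally, suppose $c=0$ and $d<\infty$. We can take $(T_0)_\#\mu=\nu$. Then $\omega_n^2=O_P(n^{-\gamma})$ by (F4), while the bracket is $n^{o(1)}$. $\blacksquare$

### Equipartition

**Proof of Lemma 4.** If $\Gamma_i\ne\Gamma_j$, neither $\Gamma_i-\Gamma_j$ nor $W$ is a multiple of the identity. Then $e_i-e_j$ is a nonconstant analytic function on each component of $O(n)$. So almost surely all minimizers give the same $\hat A$.

*Step 1: integration by parts.* For $\vartheta>0$, let $\langle\cdot\rangle$ denote the average over $i\in I$ with weights proportional to $e^{-\vartheta e_i}$. Variances and covariances refer to this average. We shall let $\vartheta\to\infty$ with everything else fixed.

For $k<l$, let $L_{kl}$ have entry $1$ at $(k,l)$, entry $-1$ at $(l,k)$, and zeros elsewhere. Let $\partial_{kl}$ be the derivative at $t=0$ along $Q\mapsto Qe^{tL_{kl}}$. Then $\partial_{kl}A=AL_{kl}-L_{kl}A$, so
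$$\partial_{kl}e=2(w_l-w_k)A_{kl},\qquad\partial_{kl}A_{kl}=A_{kk}-A_{ll}.$$
Let $F_i(Q)$ be bounded and smooth along this flow, with bounded derivative. Haar invariance gives $\mathbb E\,\partial_{kl}\langle F\rangle=0$, that is,
$$\mathbb E\langle\partial_{kl}F\rangle=2\vartheta(w_l-w_k)\,\mathbb E\operatorname{Cov}(F,A_{kl}). \tag{12}$$
Taking $F=A_{kl}$ yields
$$\mathbb E\langle A_{kk}-A_{ll}\rangle=2\vartheta(w_l-w_k)\,\mathbb E\operatorname{Var}(A_{kl})\ge0 .$$
So the numbers $\mathbb E\langle A_{kk}\rangle$ are nonincreasing in $k$ and sum to one. Letting $\vartheta\to\infty$ proves (i). Summing the same identity gives, for every $m\le n$,
$$2\vartheta\sum_{k<l\le m}(w_l-w_k)\,\mathbb E\operatorname{Var}(A_{kl})\le m. \tag{13}$$

*Step 2: fluctuations of $\Pi$.* Write $\Pi_i=\Pi(A_i)$, and let $i,j$ be independent draws from $\langle\cdot\rangle$. On $\Omega$, the total weight outside $I_0$ is at most $|I|e^{-\vartheta\delta_0}$. By (7), and (13) with $m=n$,
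$$\vartheta\,\mathbb E\big[1_\Omega\langle\|\Pi_i-\Pi_j\|^2\rangle\big]\le n/w_*+o(1)\qquad(\vartheta\to\infty). \tag{14}$$
From now on, replace $\Pi$ and $M$ by their upper-left $p\times p$ blocks. This preserves (14) and the quantity $f=\operatorname{tr}(\Pi M\Pi M)$.

*Step 3: a second test function.* For $k<l\le p$, put $F_{kl}=\operatorname{tr}(L_{kl}M\Pi M\Pi)$. Along the corresponding flow, $1_\Omega$ is constant and $\partial_{kl}\Pi=\Pi L_{kl}-L_{kl}\Pi$. Every $p\times p$ matrix $U$ satisfies
$$\sum_{k<l\le p}L_{kl}UL_{kl}=U^\top-\operatorname{tr}(U)I .$$
Using this identity and $\operatorname{tr}M=0$, we obtain
$$\sum_{k<l\le p}\partial_{kl}F_{kl}=-(p+1)f+\operatorname{tr}(\Pi M^2\Pi)-(\operatorname{tr}M\Pi)^2+\operatorname{tr}(M\Pi M)\operatorname{tr}\Pi\le2-(p+1)f .$$
We also have $\sum_{k<l\le p}(F_{kl}(\Pi)-F_{kl}(\Pi'))^2\le8\|\Pi-\Pi'\|^2$.

Apply (12) to $1_\Omega F_{kl}$ and sum over $k<l\le p$. Cauchy–Schwarz, (13) with $m=p$, and (14) give
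$$(p+1)\,\mathbb E[1_\Omega\langle f\rangle]\le2+\sqrt p\,\Big(2\vartheta w_p\sum_{k<l\le p}\mathbb E[1_\Omega\operatorname{Var}F_{kl}]\Big)^{1/2}\le2+\sqrt{\frac{8pn\,w_p}{w_*}}+o(1).$$
Letting $\vartheta\to\infty$ proves (ii). $\blacksquare$

**Proof of Lemma 5.** Let $P^{(J)}$ project onto the first $J$ vectors of an orthonormal basis of $H_2$. Then
$$\|\hat x^*M\hat x\|_1\le\sqrt J\,\|\hat x^*M\hat x\|+\|Y(I-P^{(J)})\|/\|Y\| .$$
The almost sure limit of the last term tends to zero as $J$ grows. So it suffices to prove convergence in Hilbert–Schmidt norm. We apply Lemma 4(ii) conditionally on $(Z^\circ,Y)$, in such a way that $\mathbb P(\Omega)\to1$ and $w_p/w_*\xrightarrow{P}0$.

*Case 1: $c=\infty$.* Take $\Pi(A)=A$, and let $I_0$ contain all permutations. Fix $a<a'<\alpha=s$. Let $Q_1$ consist of the first $p$ columns of $Q$. Let $Q_2$ consist of the $m\ge(1-a')n$ columns with index above $a'n$.

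We claim that for a large constant $K$, all large $n$, and every symmetric $\Delta$ with $\operatorname{tr}\Delta=0$ and $\|\Delta\|=1$,
$$\mathbb P\big(\|Q_2^\top\Delta Q_1\|<n^{-2K}\big)\le n^{-3n}. \tag{15}$$
Realize the range of $Q_1$ as the span of independent uniform unit vectors $u^1,\dots,u^p$. For such a vector $u$, put $v=\Delta u-\langle u,\Delta u\rangle u$. In an eigenbasis of $\Delta$, with eigenvalues $d_1\ge\dots\ge d_n$,
$$|v|^2=\sum_{k<l}u_k^2u_l^2(d_k-d_l)^2\ge u_1^2u_n^2/n .$$
By (F3), $\mathbb P(|v|\le\tau)\le2n\sqrt\tau$ for every $\tau>0$.

Given $u$ alone, the range of $Q_2$ is a uniform $m$-dimensional subspace of $u^\perp$. So (F3) also gives $\mathbb P(|Q_2^\top v|<\tau|v|)\le(\sqrt n\,\tau)^m$. Since $\|Q_2^\top\Delta Q_1\|\ge|Q_2^\top v|$ for each of the $p$ vectors,
$$\mathbb P\big(\|Q_2^\top\Delta Q_1\|<\tau^2\big)\le(2n\sqrt\tau)^p+p(\sqrt n\,\tau)^m .$$
Taking $\tau=n^{-K}$ proves (15).

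Let $\Omega$ be the event that $\|Q_2^\top\Delta Q_1\|\ge n^{-2K}\|\Delta\|$ for all the differences $\Delta=Y_\pi Y_\pi^*-Y_{\pi'}Y_{\pi'}^*$. There are at most $(n!)^2$ of them, so $\mathbb P(\Omega)\to1$. The event is $O(p)$-invariant, and on it (7) holds with $w_*=(w_{a'n}-w_p)n^{-4K}$.

By Lemma 1, $w_p/w_{a'n}=O_P(\lambda_{a'n}/\lambda_{an})$, which decays faster than any power of $n$. Hence $w_p/w_*\xrightarrow{P}0$. Finally, $\operatorname{tr}(\hat AM\hat AM)=\|\hat x^*M\hat x\|^2$.

*Case 2: $0<c<\infty$.* Now $x_\pi$ is an $n\times d$ matrix with rows $x_{\pi,k}$. The matrix $x_\pi^\top x_\pi$ does not depend on $\pi$ or $Q$. With high probability it is at least $\sigma_0^2I$, for a constant $\sigma_0>0$.

Multiply all the $w_k$ by $\lambda_{\alpha n}$, which does not change the minimizer. Lemma 1 gives, for $0<t<1$,
$$w_{tn}=n^{2c\log((t\wedge s)/\alpha)+o_P(1)}.$$
Lower Riemann sums and (5) then give
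$$\prod_{k>\alpha n}w_k^{d/2}\ge n^{(1-o_P(1))n}. \tag{16}$$

Fix $\alpha<t_1<t_2<s$. Choose $\gamma>0$ so that $w_p\le n^{-2\gamma}$ with high probability. Let $h=n^\varepsilon$, with $\varepsilon>0$ so small that $\varepsilon d<\gamma(1-t_2)$ and $h/w_{t_1n}\xrightarrow{P}0$.

Put $e'_\pi=\sum_{k>p}w_k|x_{\pi,k}|^2$. Let $R_\pi$ be the matrix with rows $\sqrt{w_k}\,x_{\pi,k}$ for $k>t_2n$. Define
$$I_0=\{\pi:e'_\pi\le2h\},\qquad\Omega=\Big\{\min_\pi e'_\pi\le h,\ \ \sigma_{\min}(R_\pi)^2\ge n^{-\gamma}\text{ for all }\pi\in I_0\Big\}.$$
Both are $O(p)$-invariant. Since $e'_\pi\le e_\pi\le e'_\pi+w_p$, the gap condition holds with $\delta_0=h/2$.

*The event $\Omega$ has high probability.* Its first condition follows from Lemma 2 with $u$ close to $\alpha$. Fix an $(n^{-\gamma}/(2h))^{1/2}$-net of the unit sphere of $\mathbb R^d$, of polynomial size. If the second condition fails for $\pi$, then $e'_\pi\le2h$ and $|R_\pi v|^2\le4n^{-\gamma}$ for some $v$ in the net. For fixed $\pi$ and $v$, this has conditional probability at most
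$$e^{2n}\,\mathbb E\exp\Big(-\frac n{2h}\sum_{k>\alpha n}w_k|x_{\pi,k}|^2-\frac{n^{1+\gamma}}4|R_\pi v|^2\Big).$$
By (F3), the $m$ rows with $k>\alpha n$ have joint density at most $(Cn)^{md/2}$. Evaluating the resulting Gaussian integral bounds the last display by
$$C^n\,h^{nd/2}\,n^{-\gamma(1-t_2)n/2}\prod_{k>\alpha n}w_k^{-d/2}.$$
By (16) and the choice of $\varepsilon$, the sum over the net and over all $n!\le n^n$ permutations tends to zero in probability.

*Condition (7) holds on $\Omega$.* Let $y_\pi$ be $x_\pi$ with the rows beyond $\lceil t_1n\rceil$ set to zero, and let $P_\pi$ project onto its range. Take $\Pi(A_\pi)=P_\pi/d$. This is a function of $A_\pi$ that commutes with conjugation by $O(p)$.

For $\pi\in I_0$, the deleted rows have squared norm at most $2h/w_{t_1n}$. So with high probability $\sigma_{\min}(y_\pi)\ge\sigma_0/2$ for all $\pi\in I_0$, and also $w_{t_2n}\ge2w_{t_1n}$. For $\pi,\pi'\in I_0$, the left side of (7) is then at least
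$$\tfrac12\|y_\pi R_\pi^\top-y_{\pi'}R_{\pi'}^\top\|^2\ge\tfrac12\|(I-P_{\pi'})y_\pi R_\pi^\top\|^2\ge\frac{\sigma_0^2n^{-\gamma}}8\|(I-P_{\pi'})P_\pi\|^2=\frac{\sigma_0^2n^{-\gamma}}{16}\|P_\pi-P_{\pi'}\|^2 .$$
So (7) holds with $w_*=\sigma_0^2n^{-\gamma}/16$, and $w_p/w_*\xrightarrow{P}0$.

Lemma 4 now gives $\|P_{\hat\pi}MP_{\hat\pi}\|\xrightarrow{P}0$. The claim follows from $\hat x^\top M\hat x=y_{\hat\pi}^\top P_{\hat\pi}MP_{\hat\pi}y_{\hat\pi}$. $\blacksquare$

### The limiting pushforward

**Proof of Theorems 1, 2 and 3(ii).** Put $\beta=\Lambda^{1/2}\hat T_n^*$, so that $(\hat T_n)_\#\mu=N(0,\beta^*\beta)$. By (F5), it suffices to study $\beta^*\beta$ in trace norm.

*Step 1: truncation.* Fix $t>\alpha$, with $t<1$ if $\alpha<1$ and $t<2$ if $\alpha=1$. Let $q=\lceil tn\rceil$, and split $\beta$ into its first $q$ rows and the rest. By (3),
$$\|\beta_{>q}\|^2\le\lambda_q\mathcal E_n,\qquad\|Z_q\beta_{\le q}-Y_{\hat\pi}\|^2\le2(\eta+\|G_{>q}\|_{op})\,\mathcal E_n. \tag{17}$$
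Both bounds are $o_P(1)$, by Lemmas 1(i) and 3.

*Step 2: the case $\alpha=0$.* By (17), $\beta_{\le q}^*Z_q^\top Z_q\beta_{\le q}\to\Sigma_\nu$ in trace norm, in probability. By (F1), $\|Z_q^\top Z_q-I\|_{op}\le3\sqrt t+o_P(1)$. So for small $t$ we have $\|\beta^*\beta-\Sigma_\nu\|_1\le C\sqrt t+o_P(1)$, with $C$ independent of $t$. Letting $t\downarrow0$ proves Theorem 3(ii), and Theorem 1 when $\alpha=0$.

*Step 3: reduction to a quadratic form.* Now let $\alpha>0$, so that $c>0$. Put $B=(Z_q^\circ Z_q^{\circ\top})^+$. By (F1), $\|B\|_{op}\le(1-\sqrt t)^{-2}+o_P(1)$.

By (17), $Z_q^+Z_q\beta_{\le q}=Z_q^+Y_{\hat\pi}+o_P(1)$. The matrix $Z_q^+Z_q$ is the identity if $t<1$, and an orthogonal projection if $t>1$. Hence, with errors in trace norm,
$$\beta^*\beta=\|Y\|^2\,\hat x^*B\hat x+o_P(1)\quad(t<1),\qquad\beta^*\beta\succeq\|Y\|^2\,\hat x^*B\hat x+o_P(1)\quad(t>1). \tag{18}$$

Fix $0<a<\alpha$ and $p=\lceil an\rceil$. Let $P$ project onto the first $p$ coordinates, and put $\bar b=\operatorname{tr}(PB)/p$. Lemma 5, applied to $M=(PBP-\bar bP)/\|B\|_{op}$, gives
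$$\|\hat x^*B\hat x-\bar b\,\hat x^*\hat x\|_1\le3\|B\|_{op}\|(I-P)\hat x\|+o_P(1). \tag{19}$$
The rows of $\hat x$ beyond $q$, if there are any, have squared norm at most $(g_q+\eta)\mathcal E_n/\|Y\|^2=o_P(1)$. Lemma 4(i) controls the rows between $p$ and $q\wedge n$. Therefore
$$\limsup_n\mathbb E\|(I-P)\hat x\|^2\le\frac{(t\wedge1)-a}a. \tag{20}$$

*Step 4: the value of $\bar b$.* Let $P'$ project onto the range of $B$. We have $g_pP\preceq\operatorname{diag}(g_k)$, and the compression of $\operatorname{diag}(g_k)$ to the range of $I-P'$ has norm at most $\|G_{>q}\|_{op}$. So
$$\|P(I-P')\|_{op}^2\le\|G_{>q}\|_{op}/g_p\xrightarrow{P}0 .$$
It follows that
$$0\le\operatorname{tr}B-p\bar b\le\|B\|_{op}\operatorname{tr}\big((I-P)P'\big)=\|B\|_{op}\big((q\wedge n)-p+o_P(n)\big). \tag{21}$$
The limit of $\operatorname{tr}B/n$ is given by (F2). Recall also that $\|Y\|^2\hat x^*\hat x=\hat\Sigma_\nu$.

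If $\alpha<1$, let $n\to\infty$ in (18)–(21), and then let $a\uparrow\alpha$ and $t\downarrow\alpha$. We obtain $\|\beta^*\beta-\Sigma_\nu/(1-\alpha)\|_1\xrightarrow{P}0$. This proves Theorem 1.

If $\alpha=1$, keep $t>1$ fixed and let $a\uparrow1$. We obtain $\operatorname{tr}\beta^*\beta\ge\operatorname{tr}\Sigma_\nu/(t-1)-o_P(1)$. Since $t$ can be arbitrarily close to one,
$$W_2((\hat T_n)_\#\mu,\nu)\ge\sqrt{\operatorname{tr}\beta^*\beta}-\sqrt{\operatorname{tr}\Sigma_\nu}\xrightarrow{P}\infty .$$
This proves Theorem 2. $\blacksquare$

### Consistency for general sources

**Proof of Theorem 3(i).** *Step 1.* Let $\mathcal U=\{u:\langle u,(\Sigma_\mu+\eta)u\rangle\le1\}$. For Lipschitz $\phi:\mathbb R\to\mathbb R$, symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb E\sup_{u\in\mathcal U}\Big|\int\phi(\langle f,u\rangle)\,d(\hat\mu_n-\mu)\Big|\le4\operatorname{Lip}(\phi)\sqrt{\operatorname{df}(\eta)/n}\longrightarrow0. \tag{22}$$
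Take $\phi(x)=x^2\wedge4\kappa$. The kurtosis bound gives $\langle u,\Sigma_\mu u\rangle\le\langle u,\hat\Sigma_\mu u\rangle+\frac14+o_P(1)$, uniformly on $\mathcal U$. So $\Sigma_\mu+\eta\preceq2(\hat\Sigma_\mu+\eta)$ with high probability. On this event, (2) gives
$$\hat T_n(\Sigma_\mu+\eta)\hat T_n^*\preceq2\hat T_n(\hat\Sigma_\mu+\eta)\hat T_n^*=2Y_{\hat\pi}^*G(G+\eta)^{-1}Y_{\hat\pi}\preceq2\hat\Sigma_\nu. \tag{23}$$

*Step 2.* Put $\rho_n=(\hat T_n)_\#\mu$ and $\rho_n'=(\hat T_n)_\#\hat\mu_n$. For fixed $v\in H_2$, (23) gives a constant $R$ such that $\hat T_n^*v\in R\,\mathcal U$ with high probability. Apply (22) to $\cos(Rx)$ and $\sin(Rx)$. The characteristic functions of $\rho_n$ and $\rho_n'$ at $v$ then differ by $o_P(1)$.

Every subsequence has a further subsequence along which, almost surely, (23) holds eventually and these differences tend to zero on a countable dense set of $v$. Fix such an outcome, on which the empirical measures and operators also converge.

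By (23) and the trace-norm convergence of $\hat\Sigma_\nu$, both $(\rho_n)$ and $(\rho_n')$ are tight. Along any subsequence where both converge weakly, they have the same limit $\rho$. Minkowski's inequality gives $\int\|y\|^4d\rho_n\le\kappa\big(\int\|y\|^2d\rho_n\big)^2$, which is bounded. Hence $\rho_n\to\rho$ in $W_2$.

By lower semicontinuity of $W_2$ and optimality of $\hat T_n$, every Hilbert–Schmidt operator $T$ satisfies
$$\lim W_2^2(\rho_n,\nu)=W_2^2(\rho,\nu)\le\liminf W_2^2(\rho_n',\hat\nu_n)\le\lim\hat J_n(T)=W_2^2(T_\#\mu,\nu).$$
The reverse bound $W_2(\rho_n,\nu)\ge\inf_TW_2(T_\#\mu,\nu)$ holds for every $n$. $\blacksquare$

## 6 Discussions and Future Work

For Gaussian data, the need for a penalty in FOT is decided by the smoothness of the source. With a finite-rank target the boundary lies at $\lambda_k=k^{-c\log k}$, and equation (5) describes the transition across it.

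The independence of the samples is essential. If the target sample is a shuffled copy of $(T_0f_{1,i})_{i\le n}$, then (4) gives $\mathcal E_n\le2\|T_0\|^2$. Steps 1 and 2 of the main proof then give consistency for every spectrum.

### 6.1 Related work

Zhu et al. (2021) study (1) with a fixed penalty. Ponnoprat and Imaizumi (2025) obtain minimax rates for smooth Brenier maps in infinite dimensions. Kato and Wang (2025) obtain rates for Gromov–Wasserstein and Wasserstein alignment costs in fixed dimension. These works do not treat the interpolating regime of (1).

For regression with known pairs and noisy responses, Bartlett et al. (2020) characterize benign overfitting. Our Lemma 1 is of the same type as their Gram matrix estimates. Using an approximate risk formula, Mallinar et al. (2022) find that power-law spectra are tempered and that $k^{-\log k}$ is catastrophic. Rigorous results in this direction include Cheng et al. (2024). For FOT with a finite-rank Gaussian target, these two spectra are instead benign and tempered.

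Abid, Poon and Zou (2017) show that shuffled least squares inflates the coefficient in dimension one. That inflation comes from response noise, which is absent here. Bickel, Kur and Nadler (2018) and Montanari and Zhou (2022) study which empirical laws can be obtained by projecting an isotropic Gaussian sample in proportional dimension. Theorem 1 identifies the one that an estimator selects, in a setting where the effective dimension is itself an outcome of the optimization.

The planted model in Lemma 2 is the shuffled regression model of Li (2025) and Gong, Wu and Xu (2026), with an anisotropic prior. The expansion of a second moment over cycles comes from work on broken samples; see Jiao, Wu and Xu (2025). Identity (12) is a standard Ward identity. The use of infinitesimal rotations follows Stein's method on the orthogonal group (Meckes, 2008), and bounding Gibbs fluctuations by integration by parts is familiar from spin glass theory (Ghirlanda and Guerra, 1998). Lemma 4 combines these ideas, using the strongly penalized directions to control the minimizer in the weakly penalized ones.

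### 6.2 Future work

- For an infinite-rank Gaussian target and $0<c<\infty$, equation (5) suggests $\alpha=s$. We have not proved this. For such targets with $c=0$, we cover only the cases in Theorem 3.
- For non-Gaussian targets, we have not determined the limit between the regimes of Theorems 2 and 3(i).
- Lemma 4 relies on rotation invariance, so Theorems 1 and 2 remain open for non-Gaussian sources.
- The alternating algorithm of Zhu et al. (2021) finds local minima. It would be useful to know whether these overfit less than the global minimum.
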